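\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}

\newtheorem{myproposition}{Proposition}[section]
\newtheorem{mytheorem}[myproposition]{Theorem}
\newtheorem{mylemma}[myproposition]{Lemma}
\newtheorem{mycorollary}[myproposition]{Corollary}
\newtheorem{myobservation}[myproposition]{Observation}
\newcommand{\Link}{\operatorname{Link}}
\newcommand{\Pick}{\operatorname{Pick}}

\begin{document}

\title{Deriving Priorities by Cycle Cancelling Can Take $(n!)^{1-o(1)}$ Iterations with a Restarted Network Simplex Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anholcer and F\"ul\"op approximate a Pairwise Comparison Matrix (PCM) of order $n$ in the maximum norm by cancelling negative cycles, which they find with the network simplex method. They bound the number of iterations by $(n+1)!$ and leave the pivot rule unspecified. We show that their bound is nearly tight when the simplex method uses the first eligible arc rule and is restarted from the star in every iteration. For a suitable order of the arcs some matrices need $(n!)^{1-o(1)}$ iterations. For the row-by-row order some need $2^{\Omega(n)}$, and for every order some need $2^{\Omega(\sqrt n)}$. The entries lie in $[1/2,2]$, and both the entries and the required accuracy have $O(n\log n)$ bits. We also show that a variant which resumes the simplex method instead of restarting it is polynomial for every order, provided that the entries are bounded by a constant.
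\end{abstract}

\section{Introduction}

In the Analytic Hierarchy Process of Saaty \cite{Saaty}, a decision maker states, for every two of $n$ variants, by what factor the first is preferred to the second. The answers form a Pairwise Comparison Matrix (PCM), that is, a positive matrix $A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. It is consistent if $a_{ij}=v_i/v_j$ for a positive vector $v$, whose entries are then the priorities. Actual answers rarely have this form, so the priorities are taken from a consistent matrix close to $A$.

Anholcer and F\"ul\"op \cite{AF} measure closeness by the largest error. They reduce the problem to a sequence of shortest path problems and give two algorithms, one using bisection and one cancelling negative cycles. The second was faster in their experiments, but the only bound they prove for it is the number of cycles of the complete digraph, which is less than $(n+1)!$. One might expect this estimate to be very crude. We show that for a standard pivot rule and an unfavourable order of the arcs, its logarithm is asymptotically exact.

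\section{Problem formulation}

The \emph{least worst absolute error} (LWAE) problem \cite{ChooWedley} asks for
$$
z^\star=\min_{v>0}\ \max_{i,j}\left|a_{ij}-\frac{v_i}{v_j}\right|.
$$
For $z\ge0$, let $N(z)$ be the complete digraph on $\{1,\dots,n\}$ with the arc lengths
\begin{equation}\label{length}
l_{ij}(z)=\begin{cases}-\ln(a_{ij}-z),& z\le a_{ij}-a_{ji},\\ \ln(a_{ji}+z),&\text{otherwise.}\end{cases}
\end{equation}
We use the following facts from \cite[Section 3]{AF}. The lengths are continuous and strictly increasing in $z$. The network $N(z)$ has no negative cycle if and only if $z\ge z^\star$. In that case the shortest distances $d_j$ from node $1$ give priorities $v_j=\exp(d_j)$ with error at most $z$. For a cycle $C$ that is negative at $z=0$, its \emph{root} $z_C$ is the value of $z$ at which its length is zero.

Negative cycles are found in \cite{AF} by the network simplex method of \cite{AMO}. It keeps a spanning tree directed away from node $1$, and the \emph{label} $d_j$ is the length of the tree path to $j$. We call $d_i+l_{ij}$ the \emph{offer} of the arc $(i,j)$. The arc is \emph{eligible} if its offer is less than $d_j$. Neither the initial tree nor the pivot rule is specified in \cite{AF}. We take the star and the first eligible arc rule \cite[Chapter 11]{AMO}, which runs cyclically through a fixed \emph{list} of all arcs (Algorithm~\ref{simplex}).

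\begin{algorithm}
\caption{Network simplex method, first eligible arc rule}\label{simplex}
\begin{enumerate}
\item[Step 1:] Take the star with centre $1$ as the tree, and start at the beginning of the list.
\item[Step 2:] Examine the next arc $(i,j)$ in cyclic order. If it is eligible and $j$ is an ancestor of $i$, then STOP and return the cycle that it closes. If it is eligible and $j$ is not an ancestor of $i$, then make $i$ the parent of $j$ and update the labels of $j$ and its descendants.
\item[Step 3:] If the last $n(n-1)$ examined arcs were all ineligible, then STOP; the labels are the shortest distances. Otherwise go to step 2.
\end{enumerate}
\end{algorithm}

When $i$ becomes the parent of $j$, we say that the arc \emph{enters} and that $i$ \emph{captures} $j$. Labels never increase. After $p$ passes through the list, $d_j$ is at most the length of any walk from $1$ to $j$ with at most $p$ arcs. Since labels are lengths of simple paths, the method stops within $n$ passes, whatever the initial tree. Algorithm~\ref{cancel} below is Algorithm 3 of \cite{AF} with this subroutine.

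\begin{algorithm}
\caption{Cycle cancelling with accuracy $\varepsilon$}\label{cancel}
\begin{enumerate}
\item[Step 1:] Set $z\gets0$.
\item[Step 2:] Apply Algorithm~\ref{simplex} to $N(z)$. If no cycle is returned, then STOP.
\item[Step 3:] For the returned cycle $C$, set $z$ to a number in $[z_C,z_C+\varepsilon]$. Go to step 2.
\end{enumerate}
\end{algorithm}

An \emph{iteration} is an execution of step 2. No cycle is returned twice, which gives the bound $(n+1)!$. Our lower bounds hold however the number in step 3 is chosen.

With lengths linear in the parameter, this scheme is the classical sequential search, or cycle-based method, for minimum mean and minimum ratio cycles \cite{AMO}. Its variants were compared experimentally by Georgiadis, Goldberg, Tarjan and Werneck \cite{GGTW}. If a most negative cycle is returned each time, it is Newton's method, which needs only polynomially many iterations \cite{Radzik}. If an adversary may return any negative cycle, factorially many iterations are easy to obtain by listing cycles in the order of their roots. We know of no earlier superpolynomial lower bound with a standard polynomial subroutine in place of the adversary.

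The closest lower bounds concern a different method for minimum mean cycles, Howard's policy iteration. Quadratic bounds were proved in \cite{HZ,ACR}, and Zhong and Ye \cite{ZY} recently obtained an exponential one. Binary counters and slow paths, which we also use, are common devices in such constructions; see in particular the deceleration lane of Friedmann \cite{Friedmann}. Our subroutine remembers nothing between iterations, so the state of the counter has to be stored in the single number $z$ and decoded again in every call.

In Section~\ref{sec_red} we reduce the task to sparse networks with linear lengths. In Section~\ref{sec_row} we force $2^{\Omega(n)}$ iterations for the row-by-row list, and in Section~\ref{sec_any} we force $2^{\Omega(\sqrt n)}$ for every list. In Section~\ref{sec_fact} we construct a list and a matrix that force $(n!)^{1-o(1)}$ iterations. In all three cases $\log(1/\varepsilon)=O(n\log n)$ suffices, so bisection needs only $O(n\log n)$ calls on the same inputs. In Section~\ref{sec_resume} we show that, for bounded entries, resuming the subroutine removes the bad behaviour.

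\section{Reduction to a sparse network}\label{sec_red}

Fix $n$ and a list, and put $\eta=1/(10n^2)$. Let $G$ be a digraph on a subset of $\{2,\dots,n\}$ in which any two nodes are joined by at most one arc. The \emph{scan} of $G$ is Algorithm~\ref{simplex} applied to the arcs of $G$ in the order of the list, except that it keeps a forest, and initially every node is a root with label $0$.

A \emph{counter with $Q$ steps} consists of such a digraph, rational arc costs $c_e$, a positive integer $\nu\le n$, and integers $X_0>X_1>\dots>X_Q\ge0$, with the following properties.
\begin{enumerate}[(C1)]
\item One or more directed triangles of $G$ are designated as \emph{guards}. Their arcs have cost $X_0/\nu$.
\item Let $X=X_{j-1}$ with $1\le j\le Q$, and let $\lambda=-X/\nu$. If every arc $e$ has a length within $\eta$ of $c_e+\lambda$, and the arcs of the guards have nonnegative lengths, then the scan returns a cycle with $\nu$ arcs and cost $X_j$.
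\end{enumerate}
When verifying (C2), we write $\approx$ for the value that a label or offer would have if the lengths were exactly $c_e+\lambda$. The true value differs by at most $n\eta$, so a comparison with a margin of at least $1/(4n)$ is not affected.

Given a counter, let $S\ge1$ be an integer bounding all $|c_e|$, and put
$$
\delta=\frac{\eta}{40nS},\qquad \varepsilon_0=\frac{\eta\delta^2}{4},\qquad z(\lambda)=\delta+\delta^2\lambda,\qquad z_0=z(-X_0/\nu).
$$
Define a PCM by $a_{ij}=1+\delta-\delta^2c_{ij}$ and $a_{ji}=1/a_{ij}$ for the arcs $(i,j)$ of $G$, all other entries being $1$. Its entries lie in $[1/2,2]$. An arc of a guard has $a_{ij}=1+z_0$, so its length is negative exactly when $z<z_0$.

\begin{myproposition}\label{embed}
Suppose that a counter with $Q$ steps also satisfies the condition
\begin{enumerate}
\item[\rm(C3)] for $0\le z<z_0$, Algorithm~\ref{simplex} on $N(z)$ never returns a cycle of $G$ other than a guard.
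\end{enumerate}
Then Algorithm~\ref{cancel} performs at least $Q$ iterations on the above PCM, for every $\varepsilon\le\varepsilon_0$.
\end{myproposition}

\begin{proof}
Let $z=z(\lambda)$ with $|\lambda|\le2S$. For an arc $e=(i,j)$ of $G$, both $z$ and $a_{ij}-1$ lie in $[0.9\delta,1.1\delta]$, so the first case of (\ref{length}) applies and $l_e=-\ln(1-\delta^2(c_e+\lambda))$. Since $|\ln(1-u)+u|\le u^2$ for $|u|\le1/2$, we get
\begin{equation}\label{linear}
|l_e/\delta^2-c_e-\lambda|\le9S^2\delta^2<\eta/4,\qquad |l_e|\le\delta/(10n).
\end{equation}
Every other arc has length at least $\ln(1+z)\ge\delta/2$. Hence every cycle not contained in $G$ is positive.

The initial labels of the nodes $2,\dots,n$ equal $\ln(1+z)$. As long as only arcs of $G$ enter, they stay in $[\ln(1+z)-\delta/10,\ \ln(1+z)]$. An arc $(i,j)\notin G$ with $i\ne1$ then offers more than $\ln(1+z)$, and an arc $(1,j)$ offers the initial label of $j$. Neither is eligible. Thus Algorithm~\ref{simplex} performs exactly the scan of $G$ with the lengths $l_e/\delta^2$.

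While $z<z_0$, the guards are negative, so some cycle is returned. By (C3) and the first paragraph, its root is at most $z_0$. No cycle is returned twice, so eventually $z\in[z_0,z_0+\varepsilon]$. From then on the arcs of the guards are nonnegative.

Suppose that an iteration starts at $z(\lambda)$ with $|\lambda+X_{j-1}/\nu|\le\eta/2$; we have just obtained this for $j=1$. By (\ref{linear}) and (C2), it returns a cycle of mean cost $X_j/\nu$. By (\ref{linear}) again, the root of this cycle is $z(\lambda')$ with $|\lambda'+X_j/\nu|\le\eta/4$. Step 3 adds at most $\varepsilon/\delta^2\le\eta/4$ to $\lambda'$, and the claim follows by induction.
\end{proof}

\section{Lower bound for the row-by-row list}\label{sec_row}

In the \emph{row-by-row list} the arcs $(i,j)$ are sorted by $i$ and then by $j$. We build a counter that computes the binary digits of $X-1$ in a single pass. Put
$$
\nu=4k+2,\qquad w_i=2^{k-i}\ \ (1\le i\le k),\qquad X_j=2^k-j\ \ (0\le j\le2^k),\qquad K=10\cdot2^k.
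$$
The only guard is $2\to3\to4\to2$, and it is isolated in $G$. The other nodes are numbered from $5$ on in the order
$$
u_0,\dots,u_\nu,\quad q_1,p_1,r_1,\ \dots,\ q_k,p_k,r_k,\quad f.
$$
The arcs are the following, where $1\le i\le k$.
\begin{itemize}
\item The path $u_0\to\dots\to u_\nu$. Its arc into $u_{4i}$ costs $-K+w_i$, and its other arcs cost $-K$.
\item The \emph{bypasses} $u_{4i-4}\to p_i\to q_i\to r_i\to u_{4i}$, whose arcs cost $-K$.
\item The arcs $(u_\nu,r_i)$, of cost $(\nu-1)K+3/2-w_i$.
\item The arc $(u_{4k},f)$ of cost $-K$, and the arc $(f,u_0)$ of cost $(\nu-1)K$.
\end{itemize}

\begin{mylemma}\label{row_counter}
This is a counter with $2^k$ steps. The scan in (C2) ends in its first pass, after $O(k)$ pivots.
\end{mylemma}

\begin{proof}
The arcs of the guard never enter. In the rows of $u_0,\dots,u_\nu$, every arc of $G$ makes a negative offer to a root and enters. So the path is built, with $p_i$, $f$ and $r_i$ attached to it.

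Let $W_i$ be the sum of the $w_h$, $h\le i$, for which bypass $h$ has not entered by the end of row $r_i$, and let $W_0=0$. Just before row $q_i$, the tree path to $u_\nu$ has $\nu$ arcs and cost $-\nu K+W_{i-1}+2w_i-1$. As $\nu\lambda=-X$,
$$
d_{r_i}\approx-K+\lambda+\left(W_{i-1}+w_i-X+\tfrac12\right).
$$
The node $q_i$ is still a root and offers $\approx-K+\lambda$. It therefore captures $r_i$ if and only if $W_{i-1}+w_i\ge X$. In the next row, $p_i$ captures $q_i$.

Now consider row $r_i$. If $r_i$ was captured, its tree path uses the bypass, so its offer is below $d_{u_{4i}}$ by $\approx w_i$ and the bypass enters. Otherwise its offer exceeds $-3K$, while $d_{u_{4i}}<-3K$, and nothing happens. Hence $W_i=W_{i-1}+w_i$ if this sum is at most $X-1$, and $W_i=W_{i-1}$ otherwise. This is the greedy binary expansion, so $W_k=X-1$.

Finally, $(f,u_0)$ offers $\approx W_k-X=-1$ to the root $u_0$. It closes a cycle with $\nu$ arcs and cost $X-1$.
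\end{proof}

\begin{mytheorem}\label{thm_row}
For the row-by-row list and every $n\ge15$, there are a PCM of order $n$ with entries in $[1/2,2]$ and a number $\varepsilon_0>0$ such that Algorithm~\ref{cancel} performs at least $2^{\lfloor(n-8)/7\rfloor}$ iterations whenever $\varepsilon\le\varepsilon_0$. Each entry and $\varepsilon_0$ are rational with $O(n)$ bits.
\end{mytheorem}

\begin{proof}
The construction occupies the nodes $2,\dots,7k+8$, so take $k=\lfloor(n-8)/7\rfloor$. We check (C3). For $z<z_0$, the arcs $(2,3)$ and $(3,4)$ enter and $(4,2)$ closes the guard, unless a cycle through node $1$ is returned first. Proposition~\ref{embed} now applies with $S=O(n2^k)$.
\end{proof}

\section{Lower bound for an arbitrary list}\label{sec_any}

Now the list is given to us, so we must control the order of events by other means. We measure time in passes: pass $p$ occupies the interval $(p-1,p]$, and each arc is examined once in every unit of time.

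A \emph{delay} is a path $a\to b\to c$ such that $(b,c)$ precedes $(a,b)$ in the list. Any three nodes can be arranged into a delay, since the positions of the arcs cannot increase all the way around a directed triangle. A \emph{$j$-slow path} has $3j$ nodes, whose consecutive triples are delays. If the two arcs of a delay enter in their order along the path, the second enters in a later pass than the first. This gives the following.

\begin{myobservation}\label{slow}
If the arcs of a $j$-slow path enter in their order along the path, the first of them after time $\tau$, then the last enters after time $\tau+j-1$.
\end{myobservation}

The next lemma will give (C3). Consider a directed triangle with one marked arc. We say that it \emph{covers} an arc $e$ if, reading the list cyclically backwards from $e$ (with $e$ included), we meet the marked arc before the other two.

\begin{mylemma}\label{cover}
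For large $n$, there are $O(\log n)$ disjoint marked triangles on the nodes $2,\dots,n$ that together cover all arcs.
\end{mylemma}

\begin{proof}
For a given triangle, each arc is covered under exactly one of the three possible marks. So each new triangle can be marked to cover at least a third of the arcs not yet covered.
\end{proof}

These triangles are the guards. Put $k=\lfloor\sqrt n/19\rfloor$, $\ell=108k+6$ and $H=20n2^k$, and let $w_i$ and $X_j$ be as in Section~\ref{sec_row}. An arc of cost $0$ is called \emph{rigid}, and an arc of cost $H$ is called \emph{loose}.

The \emph{entrance} is a path from a node $s$ to a node $x_0$. It passes through a delay and then along the two unmarked arcs of every guard. Its other arcs, including those of the delay and those before and after each guard, are loose. For $i=1,\dots,k$, \emph{stage $i$} joins $x_{i-1}$ to $x_i$ and has three parts. (We omit the index $i$ from the nodes $h_j$ and $t_j$.)
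\begin{itemize}
\item The \emph{heavy route} consists of a rigid path $x_{i-1}\to h_1\to\dots\to h_\ell$ and $8$ loose arcs leading on to $y_i$. We add $w_i$ to the cost of the last of them.
\item The \emph{light route} begins with $7$ loose arcs from $x_{i-1}$ to $t_0$, whose inner nodes form a $2$-slow path. It continues with a rigid path $t_0\to\dots\to t_\ell$, in which $t_1,\dots,t_\ell$ form an $(\ell/3)$-slow path, and ends with a loose arc $(t_\ell,y_i)$.
\item The \emph{exit} consists of $28$ loose arcs from $y_i$ to $x_i$, whose inner nodes form a $9$-slow path.
\end{itemize}
Both routes have $\ell+8$ arcs, and their costs differ by $w_i$. Add a \emph{closing arc} $(x_k,s)$ whose cost makes the cycle through all light routes cost $0$. Let $\nu$ be the number of arcs of this cycle. Add a rigid path $o_0\to\dots\to o_{\nu-1}$ and an arc $(o_{\nu-1},s)$ of cost $-nH$.

Let $m_i$ be the number of arcs from $s$ to $x_{i-1}$ along the light routes, and let $D_i$ be the cost of this path minus $nH$. In stage $i$ we finally add a rigid arc $(o_{m_i},t_0)$ and the \emph{rungs}
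$$
(h_j,t_j)\quad\text{of cost}\quad -D_i+w_i+\frac12-\frac{j}{4\ell},\qquad 1\le j\le\ell.
$$
The number of nodes is $k(3\ell+79)+O(\log n)$, which is less than $n$ for large $n$. In particular $\nu\le n/2$. Every cycle of $G$ other than a guard contains the closing arc and the whole entrance.

The idea is that a large drop of labels travels through the stages. If the rungs have broken the light route, the drop crosses it too slowly, and the heavy route is used.

\begin{mylemma}\label{any_counter}
For large $n$, this is a counter with $2^k$ steps, and it satisfies (C3).
\end{mylemma}

\begin{proof}
We first verify (C2). Every label is within $H/5$ of an integer multiple of $H$. Call a node \emph{reached} if its label is less than $-H/2$. A loose arc or a rung whose tail is not reached makes a positive offer and is ineligible. The marked arc of a guard is never eligible: its tail is either a root or a descendant of its head along the guard, and the arcs of the guard are nonnegative.

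In the first pass, the delay of the entrance prevents any node beyond it from being reached. The rigid arcs have negative lengths, since $\lambda\le-1/\nu$, and all of them enter. The arc $(o_{\nu-1},s)$ also enters, displacing the closing arc if that has entered before. So at time $1$ we have $d_s\approx-nH+\nu\lambda$, and in stage $i$
\begin{equation}\label{rest}
d_{t_j}\approx(m_i+j+1)\lambda.
\end{equation}
From now on the closing arc is ineligible until $x_k$ is reached, and no other arc can close a cycle. A route from $s$ to $x_k$ has fewer than $n/2$ loose arcs. Hence an arc of the entrance, of a route or of an exit that leads from a reached to an unreached node is eligible, and its head is reached within one unit of time. Let $\tau_0>1$ be the time at which $x_0$ is reached. We follow the scan up to the \emph{deadline} $\tau_0+36k+1$.

Suppose that $x_{i-1}$ is reached at a time $\tau\ge\tau_0$, with a label $\approx D_i+W_{i-1}+(\nu+m_i)\lambda$ that does not change up to the deadline. This holds for $i=1$ with $W_0=0$. The nodes $h_j$ are reached together with $x_{i-1}$. The offer of rung $j$ then exceeds the value (\ref{rest}) by
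$$
\approx\Delta-\frac{j}{4\ell},\qquad\text{where }\Delta=W_{i-1}+w_i-X+\frac12.
$$
All rungs are examined in $(\tau,\tau+1]$. By Observation~\ref{slow}, the node $t_0$ is reached in $(\tau+1,\tau+7]$.

If $\Delta\ge1/2$, no rung enters. Then $t_\ell$ is reached together with $t_0$, and it captures $y_i$ by time $\tau+8$. The heavy route cannot displace it. Put $W_i=W_{i-1}$.

If $\Delta\le-1/2$, every rung enters when it is first examined after $\tau$, and the rigid arc that it displaces stays ineligible until its tail is reached. Indeed, rung $j$ gives $t_j$ a label lower than (\ref{rest}), and lower by $\approx1/(4\ell)$ or more than any label obtainable through a rung $j'<j$. So when $t_0$ is reached, no arc of $t_0\to\dots\to t_\ell$ is in the forest, and these arcs must enter again in order. By Observation~\ref{slow}, $t_\ell$ is not reached until after $\tau+\ell/3-1=\tau+36k+1$, which is not before the deadline. The heavy route reaches $y_i$ by time $\tau+8$. Put $W_i=W_{i-1}+w_i$.

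In both cases the label of $y_i$ does not change from time $\tau+8$ to the deadline. By Observation~\ref{slow}, $x_i$ is reached in $(\tau+8,\tau+36]$, so it satisfies our assumption with the value $W_i$. As in Lemma~\ref{row_counter}, we get $W_k=X-1$. The node $x_k$ is reached by time $\tau_0+36k$. The closing arc is then examined by the deadline, and it closes a cycle with $\nu$ arcs and cost $X-1$. This proves (C2).

For (C3), let $z<z_0$ and suppose that an arc $e$ closes a cycle $C$ of $G$ that is not a guard. Take a guard covering $e$. Its two unmarked arcs belong to $C$ and differ from $e$, so each has been in the tree since its latest examination. The marked arc, which is not in $C$, was examined after both of them and before $e$. At that moment it closed the guard, which is negative, and the method stopped. This is a contradiction.
\end{proof}

Proposition~\ref{embed}, with $S=O(n^22^k)$, now gives the result of this section.

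\begin{mytheorem}\label{thm_any}
For all sufficiently large $n$ and every list, there are a PCM of order $n$ with entries in $[1/2,2]$ and a number $\varepsilon_0>0$ such that Algorithm~\ref{cancel} performs at least $2^{\lfloor\sqrt n/19\rfloor}$ iterations whenever $\varepsilon\le\varepsilon_0$. Each entry and $\varepsilon_0$ are rational with $O(\sqrt n)$ bits.
\end{mytheorem}

\section{Tightness of the factorial bound}\label{sec_fact}

To approach $n!$, the returned cycles must pass through almost all nodes, and almost every node must encode about $\log n$ bits. We arrange most nodes in layers $V_0,\dots,V_L$ of size $m$ and let the scan choose a perfect matching between every two consecutive layers. For large $n$, put
$$
q=\lfloor\ln n\rfloor,\quad L=q^2,\quad m=\left\lfloor\frac{n}{L+100q}\right\rfloor,\quad T=Lm,\quad Z=m^T,\quad\nu=(L+4)m+1.
$$
Call a word $(\sigma_1,\dots,\sigma_m)$ \emph{admissible} if $0\le\sigma_k\le m-k$ for all $k$ and its nonzero letters are distinct. Let $X_0=Z$. Let $X_1>\dots>X_Q=0$ be the integers whose $T$ digits in base $m$ form a concatenation of $L$ admissible words.

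\begin{mylemma}\label{count}
We have $\ln Q\ge n\ln n-O(n\ln\ln n)$.
\end{mylemma}

\begin{proof}
Joining $m-k+1$ to $\sigma_k$ whenever $\sigma_k\neq0$ splits $\{1,\dots,m\}$ into decreasing chains. This is the usual bijection between admissible words and set partitions. There are at least $j^{m-j}$ partitions: put $1,\dots,j$ into different blocks and distribute the other elements among them. Take $j=\lceil m/q\rceil$. Then $\ln Q\ge L(m-j)\ln j$, where $L(m-j)=n(1-O(1/q))$ and $\ln j=\ln n-O(\ln q)$.
\end{proof}

The list begins with the arcs $(2,3),(3,4),(4,2)$ of an isolated guard, which gives (C3). The other arcs of $G$ follow in groups that we call \emph{instructions}, and the arcs outside $G$ come last. The scan will end in its first pass.

Put $\Gamma=10Z$ and $K_0=10m\Gamma$. The $i$-th instruction has the \emph{parameter} $K=10^iK_0$. The instruction $\Pick(U\to y)$ consists of the arcs $(x,y)$, $x\in U$. Each has the \emph{base cost} $-4K$ plus a \emph{surcharge} in $[0,K_0/10]$, which is zero unless stated otherwise. We write $\Link(x\to y)$ when $U=\{x\}$.

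\begin{mylemma}\label{pick}
Suppose that all labels lie in $[-K,0]$ before $\Pick(U\to y)$ with parameter $K$, and that the subtree of $y$ contains no node of $U$. Afterwards $y$ is a child of a node with the least offer, the labels in the subtree of $y$ lie in $[-7K,-2K]$, and the other labels are unchanged.
\end{mylemma}

\begin{proof}
The offers lie in $[-6K,-3K]$ and do not change during the instruction. So the first arc enters, and $y$ ends with the least offer. The label of a descendant of $y$ differs from that of $y$ by at most $K$.
\end{proof}

We say that the subtree of $y$ has been \emph{lowered}. If the next instruction is a Pick and some of its tails have been lowered, then one of those tails wins, because the surcharges are small. Our other instructions will also make offers of at least $-6K$, where $K$ is their own parameter. So the bound on the labels assumed in Lemma~\ref{pick} holds throughout, by induction.

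The first instructions are Links that build a path from a node $\pi_L$ to a node $\pi_1$, the \emph{ruler}. On it, $\pi_r$ is followed by $m-1$ nodes of $V_r$ and then by $\pi_{r-1}$, for $2\le r\le L$. Thus $\pi_r$ has depth $(L-r)m$, and the path to $\pi_r$ avoids $V_0,\dots,V_r$. The ruler will give the decisive comparisons the term $\nu\lambda=-X$.

Then come the \emph{rounds} $r=1,\dots,L$. In round $r$ we write $V_{r-1}=\{u_1,\dots,u_m\}$ and $V_r=\{p_1,\dots,p_m\}$. The round has two roots $o,o'$ of its own, and the \emph{auxiliary nodes}
$$
g_1,\dots,g_{m+1},\qquad f_1,\dots,f_{2m},\qquad b_k,s_k,y_k,x_k,h_k\quad(1\le k\le m),
$$
some of which may have served in earlier rounds. The round begins with these instructions.
\begin{enumerate}[(a)]
\item $\Link(o\to c)$ for every auxiliary node $c$ and every $c\in V_{r-1}\cup V_r$.
\item Links along the path $\pi_r\to f_1\to\dots\to f_{2m}$.
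\item A Link from the $j$-th node of $V_0$ to $b_{j+r}$, for every $j$ (indices modulo $m$).
\item For $k=1,\dots,m$: $\Link(g_k\to u_k)$ and then $\Pick(\{b_1,\dots,b_m\}\to g_{k+1})$.
\item $\Link(g_{m+1}\to y_k)$ for every $k$.
\end{enumerate}
It continues with the \emph{stages} $k=1,\dots,m$. Stage $k$ determines digit number $t=(r-1)m+k$. For this stage put
$$
w(j)=\begin{cases}j\,m^{T-t},&j\le m-k,\\0,&j>m-k,\end{cases}\qquad\rho(j)=(m-k-j)\bmod m.
$$
The values $\rho(j)$ are distinct, and $w(j)$ is nonincreasing as a function of $\rho(j)$. The stage has eleven instructions, whose parameters we denote by $K^{(1)},\dots,K^{(11)}$.
\begin{enumerate}
\item $\Link(f_{2(m-k)+2}\to g_1)$.
\item All arcs $(s_k,p_j)$, of cost $-\frac32K^{(1)}-w(j)-c_{os_k}$.
\item All arcs $(y_k,p_j)$, of the common base cost $-\frac32K^{(1)}+\frac12-D_t$.
\item $\Link(o'\to y_k)$.
\item $\Pick(V_r\to x_k)$ with the surcharges $\Gamma\rho(j)$.
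\item $\Link(x_k\to h_k)$.
\item $\Link(f_{2(m-k)+1}\to g_1)$.
\item All arcs $(h_k,p_j)$, of cost $4K^{(5)}+4K^{(6)}-\Gamma\rho(j)+\Gamma/2$.
\item $\Link(o'\to h_k)$.
\item $\Link(g_k\to y_k)$.
\item $\Pick(V_r\to u_k)$ with the surcharges $w(j)$.
\end{enumerate}
Instructions 2--3 find the digits that are small enough, 4--9 single out the largest of them, and 10--11 record it. The constant $D_t$ is the sum of the base costs of the following instructions, each counted once:
\begin{itemize}
\item the Links on the path from $\pi_L$ to $f_{2(m-k)+2}$, and instruction 1 of this stage;
\item in this round, all of (c), all Picks of (d), the Links $g_i\to u_i$ with $i\ge k$, and the Link to $y_k$ in (e);
\item instructions 3 and 10 of the earlier stages of this round;
\item instruction 11 of all earlier stages of all rounds.
\end{itemize}
The last arc of $G$ is the closing arc $(g_{m+1},g_1)$ of round $L$. Its cost is minus the sum of the base costs of (c), the Picks of (d), and instructions 3 and 10, all taken in round $L$, and of instruction 11 in all rounds.

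Separate auxiliary nodes for every round would be too many. On the other hand, reusing them must not join the same pair twice.

\begin{mylemma}\label{fit}
For large $n$, the auxiliary nodes can be chosen so that $G$ has fewer than $n$ nodes and any two of them are joined by at most one arc.
\end{mylemma}

\begin{proof}
Inspection shows that no pair is joined twice within a round. Number the eight types $g,b,s,y,x,h$, odd $f$ and even $f$ by $i=0,\dots,7$. Apart from the closing arc, which occurs once, adjacent auxiliary nodes have different types. Make $8q$ copies of each of the $8m+1$ auxiliary nodes. In round $r=\alpha q+\beta+1$, where $0\le\alpha,\beta<q$, use copy number $\alpha+i\beta$ of every node of type $i$. The copy numbers for two different types determine $\alpha$ and $\beta$, so no pair of auxiliary nodes is joined in two rounds.

The nodes $o$ and $o'$ and the arc $(\pi_r,f_1)$ belong to one round. The layer $V_r$ meets $V_{r-1}$ and the types $s,y,x,h$ only in round $r$, and it meets the type $g$ only in round $r+1$. The arcs of (c) differ between rounds because $L\le m$. No round joins a pair that is adjacent on the ruler. The number of nodes is at most $(L+1)m+8q(8m+1)+3L+3<n$.
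\end{proof}

\begin{mylemma}\label{fact_counter}
This is a counter with $Q$ steps.
\end{mylemma}

\begin{proof}
Assume that at the start of round $r$ the layers $V_0,\dots,V_{r-1}$ are partitioned into $m$ \emph{strands}. A strand is a path of the forest that leads from some $u_k$ through one node of each lower layer to $V_0$. This is trivial for $r=1$. After (a), every node used in this round is a root, is a child of $o$, lies on a strand, or is $\pi_r$. Nodes left over from earlier rounds are not ancestors of any of these, and we ignore them.

After (c), each strand is followed by one node $b_j$. In (d), $\Link(g_k\to u_k)$ lowers exactly one of the $b_j$, and this node then captures $g_{k+1}$. We obtain a path from $g_1$ to $g_{m+1}$ through all strands, which we call the \emph{chain}.

We show that stage $k$ inserts $y_k$ and one node of $V_r$ into the chain between $g_k$ and $u_k$. Call the inserted nodes of $V_r$ \emph{used} and the others \emph{free}. At the start of each stage, no free node will be a descendant of $g_1$. Let $W$ be the sum of the surcharges of the arcs selected so far by the instructions 11. We assume inductively that $W\le X-1$; initially $W=0$.

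Before stage $k$ the chain has $(r+2)m+2(k-1)$ arcs. Instruction 1 puts $g_1$ at depth $(L-r)m+2(m-k)+3$, so $y_k$ is at depth $\nu+1$. The path to $y_k$ contains exactly one arc from each instruction counted in $D_t$, and no other arc. Hence
$$
d_{y_k}\approx D_t+W+(\nu+1)\lambda.
$$
The used nodes have been lowered, so their labels are at most $-2K^{(1)}$. The free nodes have labels at least $-K^{(1)}$. The offers to $p_j$ in instructions 2 and 3 are, respectively,
$$
\approx-\tfrac32K^{(1)}+2\lambda-w(j)\qquad\text{and}\qquad\approx-\tfrac32K^{(1)}+2\lambda+W-X+\tfrac12.
$$
Both lie strictly between $-2K^{(1)}$ and $-K^{(1)}$. So $s_k$ captures exactly the free nodes, and then $y_k$ captures exactly the set
$$
F=\{p_j\text{ free}:\ W+w(j)\le X-1\}.
$$
This set is nonempty, because $k$ nodes have $w(j)=0$ and only $k-1$ nodes are used.

Instruction 4 takes $y_k$ off the chain and lowers $F$, but no other node of $V_r$. The labels in $F$ have the same nominal value. So in instruction 5, $x_k$ is captured by the node $p_{j^*}\in F$ with the least $\rho$, which has the largest $w$ in $F$. Instruction 6 attaches $h_k$ to $x_k$, and instruction 7 lowers the used nodes but no free node. In instruction 8 the offer to $p_j$ is
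$$
\approx d_{p_{j^*}}+\Gamma\left(\rho(j^*)-\rho(j)+\tfrac12\right)+3\lambda,\qquad\text{where }3|\lambda|\le0.3\,\Gamma.
$$
This is higher than the labels of $p_{j^*}$ and of the used nodes, and lower than the labels of the other nodes of $F$. Thus $h_k$ captures those other nodes, and possibly some free nodes outside $F$. Instruction 9 moves them away.

Now $p_{j^*}$ is the only node of $V_r$ below $y_k$, and it is lowered by instruction 10. The subtree of $u_k$ contains no node of $V_r$, so $p_{j^*}$ captures $u_k$ in instruction 11. The chain now contains $g_k\to y_k\to p_{j^*}\to u_k$, and $W$ has increased by $w(j^*)$. The remaining free nodes hang below $s_k$ or $h_k$, away from the chain. This completes the induction over the stages. After stage $m$ every strand has gained one node of $V_r$, which completes the induction over the rounds.

A zero digit at an earlier stage $k'$ of the round uses a node $p_j$ with $j>m-k'>m-k$. Hence the digits $w(j)/m^{T-t}$ of the free nodes at stage $k$ are exactly $0$ and those numbers in $\{1,\dots,m-k\}$ that have not yet been chosen in this round. These are the letters that extend the current prefix of an admissible word. The scan takes the largest of them that keeps $W\le X-1$, and every prefix can be completed by zeros. So the final $W$ is the largest of $X_1,\dots,X_Q$ that is less than $X$.

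At the end the chain has $(L+4)m=\nu-1$ arcs. With the closing arc it forms a cycle of cost $W$ and length $\approx W-X\le-1$, and this cycle is returned.
\end{proof}

There are $O(n)$ instructions and $Z\le n^n$, so all costs have $O(n\log n)$ bits. Proposition~\ref{embed} and Lemmas~\ref{count}, \ref{fit} and \ref{fact_counter} give our main result.

\begin{mytheorem}\label{thm_fact}
For all sufficiently large $n$, there are a list, a PCM of order $n$ with entries in $[1/2,2]$ and a number $\varepsilon_0>0$ such that Algorithm~\ref{cancel} performs at least
$$
\frac{n!}{(\ln n)^{O(n)}}=(n!)^{1-o(1)}
$$
iterations whenever $\varepsilon\le\varepsilon_0$. Each entry and $\varepsilon_0$ are rational with $O(n\log n)$ bits.
\end{mytheorem}

The exact lengths $c_e+\lambda$ satisfy the assumptions of (C2), so Lemma~\ref{fact_counter} also applies to the minimum mean cycle problem.

\begin{mycorollary}
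Consider the method that repeatedly runs the scan with the lengths $c_e+\lambda$ and replaces $\lambda$ by minus the mean cost of the returned cycle. On some digraph with at most $n$ nodes and costs of $O(n\log n)$ bits, for a suitable list and initial value of $\lambda$, it performs $(n!)^{1-o(1)}$ iterations.
\end{mycorollary}

\section{Cancelling cycles without restarts}\label{sec_resume}

All three constructions rely on the return to the star. Algorithm~\ref{resume} uses the same pivot rule but keeps its tree. Its choice of the new $z$ is among those allowed in Algorithm~\ref{cancel}.

\begin{algorithm}
\caption{Cycle cancelling without restarts}\label{resume}
\begin{enumerate}
\item[Step 1:] Set $z\gets0$ and start Algorithm~\ref{simplex} on $N(z)$.
\item[Step 2:] If it stops without a cycle, then STOP and return $v_j=\exp(d_j)$.
\item[Step 3:] For the returned cycle $C$, set $z$ to a number in $[z_C+\varepsilon/2,z_C+\varepsilon]$. Keep the tree, recompute its labels, and resume Algorithm~\ref{simplex} at the next arc. Go to step 2.
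\end{enumerate}
\end{algorithm}

\begin{mytheorem}
Let the entries of $A$ lie in $[1/M,M]$, and let $0<\varepsilon\le1$. For every list, Algorithm~\ref{resume} stops after $O(nM^2\log(2M/\varepsilon))$ passes in total and returns priorities with error at most $z^\star+\varepsilon$.
\end{mytheorem}

\begin{proof}
Roots are at most $z^\star$, and the all-ones vector shows that $z^\star\le M-1$. So $z\le z^\star+\varepsilon\le M$ throughout, which gives the claim about the error. By (\ref{length}), the slopes of the lengths on $[0,M]$ lie between $1/(2M)$ and $M$.

Consider $P=\lceil4nM^2\rceil$ consecutive passes, during which $z$ grows from $z'$ to $z''<z^\star$. The numbers $\bar d_j=d_j-nM(z-z')$ never increase. Just after an arc $(i,j)$ has been handled, it is ineligible, also in the case when it closed a cycle. At that moment $\bar d_j\le\bar d_i+l_{ij}(z'')$. Since $\bar d_1\le0$, induction shows that after the $P$ passes $\bar d_j$ is at most the length in $N(z'')$ of any walk from $1$ to $j$ with $P$ arcs.

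Let $d^\star$ denote the distances in $N(z^\star)$. This network has a cycle of length zero. Following a shortest path to it and then going around it, we find a walk with $P$ arcs, ending at some node $j$, whose length in $N(z^\star)$ is $d_j^\star$. The final tree path to $j$ has fewer than $n$ arcs, and its length in $N(z^\star)$ is at least $d_j^\star$. Therefore
$$
d_j^\star-nM(z^\star-z')\le\bar d_j\le d_j^\star-\frac{P}{2M}(z^\star-z''),
$$
so $z^\star-z''\le(z^\star-z')/2$. After $O(\log(2M/\varepsilon))$ such blocks we have $z\ge z^\star-\varepsilon/2$. Any further cycle raises $z$ to at least $z^\star$. At a fixed $z$ the simplex method makes at most $n$ passes, so $O(n)$ more passes suffice.
\end{proof}

\section{Conclusion}

The bound $(n+1)!$ of \cite{AF} cannot be improved by more than a factor $(\ln n)^{O(n)}$ without further assumptions on the simplex subroutine or the data. Under the first eligible arc rule with restarts from the star, no order of the arcs makes the algorithm polynomial. For bounded entries, keeping the tree as in Algorithm~\ref{resume} does. We make no claim about other pivot rules.

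Our examples need finely spaced entries and high accuracy, so they agree with the experiments in \cite{AF}. Some such feature is necessary. If the entries take only $s$ values, the root of a cycle is determined by how often each value occurs on it, and at most $(n+1)^s$ cycles are cancelled. It remains open whether a superpolynomial number of iterations is possible on the scale $\{1,2,\dots,a_{\max}\}$ and its reciprocals, with $a_{\max}$ polynomial in $n$.

\end{document}
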